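\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\argmin}{\mathop{{\rm arg}\min}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bt}{\mathbf t}
\newcommand{\bz}{\mathbf z}
\newcommand{\X}{\mathcal X}

\begin{document}
\begin{frontmatter}

\title{Learning from lucky unlabeled samples: error analysis of resampled regression with Fredholm and other data-dependent kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel built from $n$ unlabeled points incurs a hypothesis error, and existing bounds charge the value of this error on a typical sample. We show that a learner can compete with exponentially rare samples. Suppose that a bounded regression scheme reads its unlabeled points with finite precision and reaches excess risk $\varepsilon$ with probability only $e^{-k}$. Resampling $2n$ unlabeled points and aggregating with $l$ further labels gives expected excess risk $\varepsilon+O((bk+1)/l)$, where $b$ is of the order of the bit length of a point plus $\log n$. The factor $b$ is necessary in general. It disappears when the hypothesis error is controlled by a bounded empirical mean in a Hilbert space, and the usual trace bound then improves to a log-determinant. As a consequence, resampled Fredholm regression is minimax optimal for every pair of continuous inner and outer kernels, up to a factor $\log l$ and an additive term $O(l^{-1}\log l)$. This holds for all $n\ge l$ and for inner functions in a ball of radius up to a constant times $\sqrt{l/\log l}$. The estimator is not computationally efficient.
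\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section1}

Fredholm learning \cite{que1,que2} builds a kernel from unlabeled data by integrating an ``inner'' kernel against an ``outer'' one. Tao, Yuan and Song \cite{tao} gave a generalization analysis of the resulting least-square algorithm. Besides the sample and approximation errors, their bound contains a \emph{hypothesis error}, which is caused by replacing the marginal distribution with finitely many points. Such a term is standard for data-dependent hypothesis spaces \cite{wu,shi}, and it also appears in recent analyses of kernels and features learned from unlabeled data \cite{zhai,kim}. It decides how many unlabeled points a bound requires.

These works control the hypothesis error on a typical sample, by concentration inequalities. This leaves open whether the error belongs to the problem or only to the algorithm. To settle the value of unlabeled data one needs matching lower bounds \cite{gopfert}.

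In this paper we show that the labels can repair an unlucky unlabeled sample. We pair the unlabeled points, keep one point of each pair or occasionally a grid point, run the original algorithm unchanged, and let fresh labels weight the outcomes. There are three main results.

\begin{itemize}
\item For every bounded scheme with finite-precision inputs, the risk is controlled by the \emph{lower} tail of the scheme's error. Competing with a set of samples of probability $e^{-k}$ takes only twice the unlabeled data, and our price in labels is optimal up to a constant in the worst case (Theorem \ref{th1}).
\item When the hypothesis error is controlled by a bounded empirical mean in a Hilbert space, no discretization is needed, and the trace of the covariance is replaced by a log-determinant (Theorem \ref{th2}).
\item For Fredholm kernels, each eigendirection of the Monte Carlo error costs the smaller of its unlabeled and its labeled variance. This is sharp up to a logarithm at every marginal and inner function with a bounded target, once $n$ is large enough (Theorem \ref{th3}). It gives near minimax optimality for every pair of continuous kernels, on balls of radius up to a constant times $\sqrt{l/\log l}$, without any capacity condition (Theorem \ref{th4}).
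\end{itemize}

Searching over resamples goes back to bumping \cite{bumping}. Building candidates from unlabeled data and selecting among them with labels is the principle of non-uniform covers \cite{hopkins}. There the cover must succeed on most samples, whereas our scheme may fail on nearly all of them. Dughmi and Pour \cite{dughmi} compete with certifiable known-marginal guarantees in classification, using quadratically many unlabeled points.

Our proofs borrow several ideas. These are sequential coupling \cite{marton}, the gain from a second sample in Talagrand's control by several points \cite{talagrand}, paired samples with selector bits \cite{steinke}, tilting a density by a choice between two samples \cite{dwivedi}, self-balancing walks \cite{als}, and entropy as a control cost \cite{lehec}. Other known tools are credited where they are used.

Section \ref{section2} defines the estimator and Section \ref{section3} states the bounds. Section \ref{section4} contains the proofs, Section \ref{section5} gives two examples, and Section \ref{section6} concludes.

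\section{Regression with resampled kernels}\label{section2}

Let $\X\subset\mathbb R^d$ be compact, and let $\rho$ be a distribution on $\X\times[-M,M]$ with marginal $\mu$ and regression function $f_\rho$. The excess risk of $f$ is $\|f-f_\rho\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2_\mu$. We write $\pi$ for truncation to $[-M,M]$ and $\KL$ for relative entropy. The letters $c,C,C_0$ denote positive absolute constants.

A \emph{scheme} is a measurable map that takes a labeled sample $\bz$ of size $l$ and a list of \emph{anchors} $\bt\in\X^n$, and returns a function $f_{\bz,\bt}:\X\to[-M,M]$. Its risk at the anchors $\bt$ is
\[
r(\bt)=\E_{\bz\sim\rho^l}\|f_{\bz,\bt}-f_\rho\|_\mu^2 .
\]
In Theorem \ref{th1} the scheme may also use a random seed $\xi$, and then $r=r(\bt,\xi)$.

Our main example uses a continuous outer kernel $w$ and a Mercer inner kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $\omega=\sup|w|$ and $\kappa=\sup_t\sqrt{K(t,t)}$. For a finite measure $\nu$ and a list $\bt$, define
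\[
L_\nu g(x)=\int w(x,t)g(t)\,d\nu(t),\qquad L_\bt g(x)=\frac1n\sum_{j=1}^nw(x,t_j)g(t_j).
\]
Least-square regression with Fredholm kernel (LFK) \cite{que2,tao} is the scheme
\begin{equation}\label{lfk}
f_{\bz,\bt}=\pi(L_\bt g_\bz),\qquad
g_\bz=\argmin_{g\in\mathcal H_K}\Big\{\frac1l\sum_{i=1}^l(y_i-L_\bt g(x_i))^2+\lambda\|g\|_K^2\Big\}.
\end{equation}

The \emph{resampled estimator} uses two labeled samples $\bz,\bz'$ of size $l$ and $n$ unlabeled pairs $(x_j^+,x_j^-)$, with all observations independent. Fix a finite nonempty set $T\subset\X$. A \emph{code} is a word $\iota\in(\{+,-\}\sqcup T)^n$. It specifies the anchor $t_j=x_j^\pm$ if $\iota_j=\pm$, and $t_j=\iota_j$ if $\iota_j\in T$. Let $f_\iota=f_{\bz,\bt}$ be the corresponding output. The prior $p$ on codes has independent letters with
\[
p(+)=p(-)=\frac n{2(n+1)},\qquad p(t)=\frac1{(n+1)|T|}\quad(t\in T).
\]
A seed, if present, is appended to the code, with its own law as prior. The estimator is the progressive mixture
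\begin{equation}\label{est}
\hat f=\frac1{l+1}\sum_{i=0}^l\frac{\E_{\iota\sim p}[W_i(\iota)f_\iota]}{\E_{\iota\sim p}[W_i(\iota)]},\qquad
W_i(\iota)=\exp\Big(-\frac1{8M^2}\sum_{s=1}^i(y_s'-f_\iota(x_s'))^2\Big).
\end{equation}

\begin{remark}
The estimator treats the scheme as a black box, and it sums over exponentially many codes. Unlike \cite{tao}, we keep the anchors separate from the labeled inputs. If unlabeled points are scarce, discarding half of the labels gives $n\ge l$ at the cost of a constant factor in $l$.
\end{remark}

\section{Generalization bounds}\label{section3}

The first result needs only one condition, which holds for any scheme that stores its anchors with a fixed number of bits.

\begin{assumption}\label{as1}
(Finite precision) There is a measurable rounding map $\X\to T$, equal to the identity on $T$, such that the scheme depends only on the rounded anchors.
\end{assumption}

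Throughout, $b=9+3\log((n+1)|T|)$.

\begin{theorem}\label{th1}
(i) Let Assumption \ref{as1} hold, and let $\tau=8bM^2/l$ and $\bt\sim\mu^n$. For every $\rho$,
\begin{equation}\label{softmin}
\E\|\hat f-f_\rho\|_\mu^2\le-\tau\log\E e^{-r/\tau}+\frac{8M^2}l .
\end{equation}
In particular, if $\mathbb P(r\le\varepsilon)\ge e^{-k}$, then
\[
\E\|\hat f-f_\rho\|_\mu^2\le\varepsilon+\frac{8M^2(bk+1)}l .
\]
(ii) Let $l,m\le n$, $s\ge\log(n+1)$ and $J\ge4$ be positive integers, and put $k=m\log(2e^2J)$. There are a domain $\X=T$ of size $m(2^s+s)$, a scheme, and a class of distributions all satisfying $\mathbb P(r=0)\ge e^{-k}$, with the following property. Every estimator that sees $Jn$ independent inputs, $2l$ of them labeled, has worst-case expected excess risk at least
\[
cM^2\min\Big\{1,\frac{bk}{l\log J}\Big\}.
\]
\end{theorem}

By Jensen's inequality the first term in (\ref{softmin}) is at most $\E r$, the risk of the original scheme. Waiting for a good sample by independent repetition would take about $ne^k$ unlabeled points. Editing a single sample by the blowing-up lemma \cite{marton} would give $b\sqrt{nk}$ in place of $bk$.

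Theorem \ref{th1} also bounds semi-supervised minimax risks from both sides by a quantity that involves no labeled data. For a class $\mathcal P$, let $\mathcal R(l,u)$ be the minimax expected excess risk with $l$ labeled and $u$ unlabeled points. Define
\[
\mathcal U(n,\tau)=\inf_F\sup_{\rho\in\mathcal P}\Big\{-\tau\log\E\exp\big(-\|F(\bt,\xi)-f_\rho\|_\mu^2/\tau\big)\Big\},
\]
where $F$ ranges over randomized rules that guess the target from $\bt\sim\mu^n$ alone.

\begin{corollary}\label{cor1}
Let $\X=T$ be finite, and let $\mathcal P$ be any class with $y\in\{-M,M\}$ and $|f_\rho|\le M/2$. Then
\[
\mathcal R(l,2n)\le8b\,\mathcal U\Big(n,\frac{M^2}l\Big)+\frac{8M^2}l,\qquad
\mathcal U\Big(n+l,\frac{M^2}l\Big)\le\frac3l\sum_{i=0}^{l-1}\mathcal R(i,n).
\]
\end{corollary}

The remaining results do not use Assumption \ref{as1}, and $T$ may be a single point. The next theorem covers the common case in which the hypothesis error is controlled by an empirical mean.

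\begin{theorem}\label{th2}
Let $Z$ be a measurable map from $\X$ to a separable Hilbert space, with covariance operator $\Sigma$ under $\mu$ and with $\|Z-\E_\mu Z\|\le B$. Suppose that
\[
r(\bt)\le r_0+\Big\|\frac1n\sum_{j=1}^nZ(t_j)-\E_\mu Z\Big\|^2\qquad\text{for all }\bt\in\X^n .
\]
Then, with $\tau=M^2/l+B^2/n^2$,
\[
\E\|\hat f-f_\rho\|_\mu^2\le r_0+180\,\tau\log\det\Big(I+\frac\Sigma{9n\tau}\Big)+\frac{8M^2}l .
\]
\end{theorem}

The map $Z$ may depend on $\rho$ and need not be known. Without resampling, the same hypothesis gives $r_0+\tr\Sigma/n$. The new term is at most $20\tr\Sigma/n$, and large eigenvalues enter it only logarithmically.

For Fredholm kernels, define the effective dimension
\[
\mathcal N(\lambda)=\sup_{\nu,\sigma}\sum_j\frac{s_j^2}{s_j^2+\lambda},
\]
where $\nu,\sigma$ are probability measures and $s_j$ are the singular values of $L_\nu:\mathcal H_K\to L^2_\sigma$. Let $\gamma_j=\gamma_j(\mu,g)$ be the eigenvalues of the covariance operator $\Sigma_{\mu,g}$ of $g(t)w(\cdot,t)\in L^2_\mu$, where $t\sim\mu$. The usual hypothesis error is $\E\|L_\bt g-L_\mu g\|_\mu^2=\sum_j\gamma_j/n$. It is replaced by
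\[
\Gamma(\mu,g)=\sum_j\min\Big\{\frac{\gamma_j}n,\frac{M^2}l\Big\}.
\]

\begin{theorem}\label{th3}
(i) Let $\hat f$ be the resampled version of (\ref{lfk}). For every $\rho$, $\lambda>0$ and $g\in\mathcal H_K$, with $\tau=M^2/l+8\omega^2\|g\|_\infty^2/n^2$,
\begin{equation}\label{fred}
\begin{split}
\E\|\hat f-f_\rho\|_\mu^2\le{}&2\|L_\mu g-f_\rho\|_\mu^2+\lambda\|g\|_K^2+\frac{8M^2(\mathcal N(\lambda)+1)}l\\
&+180\,\tau\sum_j\log\Big(1+\frac{\gamma_j}{n\tau}\Big).
\end{split}
\end{equation}
(ii) Let $A\ge2+\omega\|g\|_\infty/M$, $n\ge l\ge3$ and $n\ge C_0A^2\log n$. Then the last term of (\ref{fred}) is at most $C\,\Gamma(\mu,g)\log A$.

\noindent(iii) Assume in addition that $|L_\mu g|\le M/2$ holds $\mu$-almost everywhere. There is an average $\nu$ of $4n$ independent random probability measures, each with mean $\mu$, with the following property. Let $\mathcal G$ be the event that $|L_\nu g|\le3M/4$ on the support of $\nu$. On $\mathcal G$, draw $2l$ labeled and $2n$ unlabeled points with marginal $\nu$, labels $\pm M$ and regression function $L_\nu g$. Then every estimator $\tilde f$, even one that knows $\mu$ and $g$, satisfies
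\[
\E\big[\mathbf 1_{\mathcal G}\|\tilde f-L_\nu g\|_\nu^2\big]\ge c\,\Gamma(\mu,g)-M^2/n .
\]
\end{theorem}

Finally, for $R>0$ let $\mathcal P_R$ consist of all distributions on $\X\times[-M,M]$ with $f_\rho=L_\mu g$ for some $\|g\|_K\le R$. The marginal is unrestricted. Let $\mathcal R_\infty$ be the minimax risk over $\mathcal P_R$ with $2l$ labels when $\mu$ is revealed to the learner. Put
\[
\Theta=\mathcal R_\infty+\sup\big\{\Gamma(\mu,g):\|g\|_K\le R,\ |L_\mu g|\le M\ \ \mu\text{-a.e.}\big\}+\frac{M^2}l ,
\]
where the supremum is over both $\mu$ and $g$.

\begin{theorem}\label{th4}
Let $A=2+\omega\kappa R/M$, $n\ge l\ge3$ and $l\ge C_0A^2\log l$. There is a $\lambda$, depending only on $w,K,R,M,l$, such that over the class $\mathcal P_R$ resampled LFK satisfies
\[
c\,\Theta-\frac{M^2}l\le\mathcal R(2l,2n)\le\sup_{\rho\in\mathcal P_R}\E\|\hat f-f_\rho\|_\mu^2\le C\,\Theta\log l .
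\]
\end{theorem}

Thus, in this range and to this accuracy, the two unknowns of Fredholm regression separate for every pair of kernels. The risk is the cost of learning $g$ when $\mu$ is known plus the cost of learning $L_\mu g$ when $g$ is known.

\section{Error analysis}\label{section4}

\subsection{Error decomposition}

A \emph{selection rule} is a distribution $\Pi$ on codes that may depend on the unlabeled pairs and on $\rho$, but not on $\bz$ or $\bz'$. It is used only in the analysis.

\begin{proposition}\label{p1}
For every selection rule $\Pi$, with resulting anchors $\bt$,
\[
\E\|\hat f-f_\rho\|_\mu^2\le\E r(\bt)+\frac{8M^2}l\,\E\KL(\Pi\|p).
\]
\end{proposition}
{\bf Proof}: This is the progressive mixture bound \cite{catoni}. Condition on $\bz$ and the pairs, and add an independent $(l+1)$st point to $\bz'$. Let $\bar f_i$ be the $i$th ratio in (\ref{est}). The map $v\mapsto e^{-(y-v)^2/(8M^2)}$ is concave on $[-M,M]$. Hence
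\begin{align*}
\sum_{i=0}^l(y'_{i+1}-\bar f_i(x'_{i+1}))^2&\le-8M^2\log\E_pW_{l+1}\\
&\le\E_\Pi\sum_{i=1}^{l+1}(y_i'-f_\iota(x_i'))^2+8M^2\KL(\Pi\|p),
\end{align*}
by telescoping and the Gibbs variational formula. Take expectations, divide by $l+1$, subtract the risk of $f_\rho$, and use convexity of the risk. $\blacksquare$

\subsection{Estimate of sample error}

The next bound is the ridge version of a leave-one-out argument from \cite{forster,mourtada}.

\begin{proposition}\label{p2}
For the scheme (\ref{lfk}), every $\bt\in\X^n$ and every $g\in\mathcal H_K$,
\[
r(\bt)\le\|L_\bt g-f_\rho\|_\mu^2+\lambda\|g\|_K^2+8M^2\mathcal N(\lambda)/l .
\]
\end{proposition}
{\bf Proof}: Fit $l+1$ independent labeled points by minimizing the sum of squared errors of $L_\bt g$ plus $l\lambda\|g\|_K^2$. Let $d_i$ be the residuals and $h_i\in[0,1)$ the diagonal entries of the hat matrix. The fit without point $i$ is the untruncated fit (\ref{lfk}), and its residual at that point is $d_i/(1-h_i)$. After truncation, the residual $e_i$ satisfies $|e_i|\le2M$ and $(1-h_i)|e_i|\le|d_i|$. Therefore
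\[
e_i^2=(1-h_i)^2e_i^2+(2h_i-h_i^2)e_i^2\le d_i^2+8M^2h_i .
\]
By optimality, $\sum_id_i^2\le\sum_i(y_i-L_\bt g(x_i))^2+l\lambda\|g\|_K^2$. By concavity of $S\mapsto\tr S(S+l\lambda I)^{-1}$, we have $\E\sum_ih_i\le\frac{l+1}l\mathcal N(\lambda)$. Each $\E e_i^2$ equals the expected risk of $f_{\bz,\bt}$, so averaging over $i$ proves the claim. $\blacksquare$

\subsection{Estimates of hypothesis error}

Both of our selection rules are built from the following step.

\begin{lemma}\label{l1}
Let $\E_\mu h=0$ and $\sup h-\inf h\le1$. Given independent $x^+,x^-\sim\mu$, put $\beta=h(x^+)-h(x^-)$ and choose $x^\pm$ with probability $(1\pm\beta)/2$. The chosen point has $\mu$-density $1+h$. The relative entropy of the choice with respect to a fair coin is at most $\beta^2$, and $\E\beta^2=2\E_\mu h^2$.
\end{lemma}
{\bf Proof}: After integrating out the other point, each sign contributes the density $(1+h)/2$. The entropy bound follows from $\log(1\pm\beta)\le\pm\beta$, and the last identity from independence. $\blacksquare$

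\begin{proposition}\label{p3}
Let $\mu$ be a distribution on $T$ and let $Q\ll\mu^n$. There is a selection rule whose anchors have law exactly $Q$ and for which
\[
\E\KL(\Pi\|p)\le b\,\KL(Q\|\mu^n)+1 .
\]
\end{proposition}
{\bf Proof}: We choose the letters in order. At step $j$, let $q$ be the $\mu$-density of $t_j$ under $Q$ given the anchors already chosen. Its relative entropy is $D=\E_\mu\phi(q)$, where $\phi(q)=q\log q-q+1$. Let $h_0$ be $q-1$ truncated to $[-\frac12,\frac12]$, and put $e=q-1-h_0$ and $h=h_0-\E_\mu h_0$. We have $\phi''\ge\frac23$ on $[\frac12,\frac32]$ and $|\phi'|\ge\log\frac32$ outside this interval. Hence
\begin{equation}\label{phi}
h_0^2\le3\phi(q),\qquad|e|\le\tfrac52\phi(q).
\end{equation}

Choose a point $t$ from the $j$th pair by Lemma \ref{l1}. Keep it with probability $\min\{1,q(t)/(1+h(t))\}$, and record its sign as $\iota_j$. Otherwise draw $\iota_j\in T$ with $\mu$-density proportional to $(q-1-h)_+$. The pair is independent of the past, so $t_j$ has conditional density
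\[
\min\{q,1+h\}+(q-1-h)_+=q .
\]
Thus $\bt\sim Q$.

Given the pairs and the earlier letters, let $P_\pm\le(1\pm\beta)/2$ be the probabilities of $\iota_j=\pm$, and let $\eta=1-P_+-P_-$. Since $q-1-h=e-\E_\mu e$, averaging over the $j$th pair and using (\ref{phi}) gives
\[
\E\eta=\tfrac12\E_\mu|e-\E_\mu e|\le\tfrac52D,\qquad\E\beta^2\le6D .
\]
We have $\log(2P_\pm)\le\pm\beta$ and $|P_+-P_--\beta|\le\eta$. So the conditional relative entropy of $\iota_j$ with respect to $p$ is at most
\[
\beta(P_+-P_-)+\frac1n+\eta\log((n+1)|T|)\le\beta^2+\frac1n+\eta\big(1+\log((n+1)|T|)\big).
\]
Its average over the $j$th pair is at most $bD+1/n$. Summing over $j$ and applying the chain rule to both relative entropies finishes the proof. $\blacksquare$

The second rule steers a sum of small vectors toward its mean, and it uses no points of $T$.

\begin{proposition}\label{p4}
Let $V$ be a measurable map from $\X$ to a separable Hilbert space with $\E_\mu V=0$, $\|V\|\le\frac13$ and covariance $\Sigma_V$. There is a selection rule for which
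\[
\frac12\E\Big\|\sum_{j=1}^nV(t_j)\Big\|^2+\frac29\big(\E\KL(\Pi\|p)-1\big)\le5\log\det(I+n\Sigma_V).
\]
\end{proposition}
{\bf Proof}: For $m\ge0$ define
\begin{align*}
\Lambda_m(\zeta)&=\tfrac12\|\zeta\|^2+\tfrac m4\,\E_\mu\log\cosh\langle\zeta,V\rangle,\\
\Psi_m(s)&=\sup_\zeta\{\langle\zeta,s\rangle-\Lambda_m(\zeta)\}.
\end{align*}
Then $\Psi_0(s)=\frac12\|s\|^2$ and $\Psi_n(0)=0$. The Hessian of $\Lambda_m$ is $I+\frac m4\Sigma(\zeta)$, where
\[
0\preceq\Sigma(\zeta)=\E_\mu\big[{\rm sech}^2\langle\zeta,V\rangle\,V\otimes V\big]\preceq\Sigma_V .
\]
By strong convexity and the inverse function theorem, $\Psi_m$ is twice continuously differentiable and $\nabla\Psi_m$ is $1$-Lipschitz. With $\zeta=\nabla\Psi_m(s)$, its Hessian at $s$ is $H=(I+\frac m4\Sigma(\zeta))^{-1}$.

We compare nearby Hessians as in \cite{bach}. If $\|v\|\le\frac13$ and $\zeta'=\nabla\Psi_m(s+v)$, then $|\langle\zeta'-\zeta,V\rangle|\le\frac19$. Since $\log{\rm sech}^2$ is $2$-Lipschitz, $\Sigma(\zeta')\succeq e^{-2/9}\Sigma(\zeta)\succeq\frac45\Sigma(\zeta)$. So the Hessian at $s+v$ is at most $\frac54H$, and Taylor's formula gives
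\begin{equation}\label{taylor}
\Psi_m(s+v)\le\Psi_m(s)+\langle\zeta,v\rangle+\tfrac58\langle v,Hv\rangle .
\end{equation}
Put $X=\langle\zeta,V\rangle$ and $G=\E_\mu[X\tanh X]$. Both $\log\cosh x$ and $\tanh^2x$ are at most $x\tanh x$. Using $\zeta$ as a candidate in the definition of $\Psi_{m+1}(s)$, we get
\begin{equation}\label{time}
\Psi_m(s)\le\Psi_{m+1}(s)+G/4 .
\end{equation}
Writing $1={\rm sech}^2X+\tanh^2X$ and using $H\preceq I$, we also get
\begin{equation}\label{ito}
\E_\mu\langle V,HV\rangle\le\tr(H\Sigma(\zeta))+\frac G9\le d_m+\frac G9,
\end{equation}
where $d_m=\tr\Sigma_V(I+\frac m4\Sigma_V)^{-1}$.

At step $j$ take $m=n-j$ and $s=\sum_{i<j}V(t_i)$, and apply Lemma \ref{l1} with
\[
h=-\tfrac12(\tanh X-\E_\mu\tanh X).
\]
The chosen point has density $1+h\le2$, and $\E_\mu[(1+h)X]=-G/2$. Since $\frac14-\frac12+\frac5{36}=-\frac19$, inequalities (\ref{taylor})--(\ref{ito}) give, conditionally on the past,
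\[
\E\Psi_m(s+V(t_j))+G/9\le\Psi_{m+1}(s)+\tfrac54d_m .
\]
The expected relative entropy of this letter is at most $2\E_\mu h^2+1/n\le G/2+1/n$. Summing over $j$ therefore bounds the left side of the proposition by $\frac54\sum_{m<n}d_m$. Each eigenvalue $x$ of $\Sigma_V$ is at most $\frac19$, so
\[
\sum_{m=0}^{n-1}\frac x{1+mx/4}\le\sum_{m=1}^n\frac{4x}{1+mx}\le4\log(1+nx).
\]
Summing over the eigenvalues completes the proof. $\blacksquare$

\subsection{Lower estimates}

In this subsection $\varphi(x)=x/(1+lx/M^2)$, so that $\varphi(x)\ge\frac12\min\{x,M^2/l\}$. The random vector $\theta$ has independent coordinates with density $1+\cos(2\pi\theta_j)$ on $[-\frac12,\frac12]$. Its Fisher information matrix is $4\pi^2I$.

\begin{lemma}\label{l2}
Let $\nu_\theta$ be a distribution on a finite set, affine in $\theta$, with $\frac12\nu_0\le\nu_\theta\le\frac32\nu_0$. Suppose that all observed inputs together have Fisher information at most $I$. Let $f_\theta=f_0+\sum_j\theta_ju_j$, and let $2l$ of the inputs carry labels $\pm M$ whose mean is $f_\theta$ truncated to $[-\frac34M,\frac34M]$. If $\mathsf G$ is the Gram matrix of the $u_j$ in $L^2_{\nu_0}$, then every estimator satisfies
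\[
\E\|\tilde f-f_\theta\|_{\nu_\theta}^2\ge\tfrac1{82}\tr\varphi(\mathsf G).
\]
\end{lemma}
{\bf Proof}: Project $\tilde f$ in $L^2_{\nu_0}$ onto $f_0+{\rm span}\{u_j\}$, and write the projection as $f_{\tilde\theta}$. The loss is at least $\frac12(\tilde\theta-\theta)^\top\mathsf G(\tilde\theta-\theta)$. Each label has variance at least $7M^2/16$, so the labels add Fisher information at most $7l\mathsf G/M^2$.

The van Trees inequality \cite{vantrees,gill} states that $\E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top$ dominates the inverse of the sum of the prior information and the mean information of the data. It applies because the sample space is finite, the likelihood is positive and Lipschitz in $\theta$, and the prior vanishes on the boundary. As $4\pi^2+1<41$, the risk is at least $\frac12\tr\mathsf G(41I+7l\mathsf G/M^2)^{-1}$. $\blacksquare$

\begin{lemma}\label{l3}
Let $S=\sum_iv_i\otimes v_i$, where the $v_i$ are finitely many independent vectors in a Hilbert space with $\|v_i\|^2\le M^2/l$. Then $\E\tr\varphi(S)\ge\frac12\tr\varphi(\E S)$.
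\end{lemma}
{\bf Proof}: Put $\tau=M^2/l$, $S_i=S-v_i\otimes v_i$ and $q_i=\langle v_i,(S_i+\tau I)^{-1}v_i\rangle\le1$. The Sherman--Morrison formula gives $\tr\varphi(S)=\tau\sum_iq_i/(1+q_i)\ge\frac\tau2\sum_iq_i$. The operator $S_i$ is independent of $v_i$. Moreover $\E(S_i+\tau I)^{-1}\succeq(\E S+\tau I)^{-1}$, because inversion is operator convex and decreasing. Taking expectations proves the claim. $\blacksquare$

The next result shows that a large effective dimension forces a large risk even when the marginal is known. The difficulty is that one marginal must play the roles of both measures in the definition of $\mathcal N$.

\begin{proposition}\label{p5}
Under the conditions of Theorem \ref{th4}, put $\lambda_m=M^2m/(lR^2)$. If a positive integer $m$ satisfies $m<\mathcal N(\lambda_m)$, then $m\le l^{2/3}$ and
\[
M^2m/l\le C(\mathcal R_\infty+M^2/l)\log l .
\]
\end{proposition}
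{\bf Proof}: Write $\lambda=\lambda_m$. For a probability measure $\nu$, the operator $L_\nu$ is an average of rank-one operators of norm at most $\omega\kappa$. Hence $\sum_js_j\le\omega\kappa$ and $\mathcal N(\lambda)\le\omega\kappa/(2\sqrt\lambda)$. It follows that $m^3\le A^2l\le l^2$. For $C_0$ large, this also gives $m\le l/(8\log l)$.

\emph{Step 1: a marginal with few atoms.} Choose $\nu,\sigma$ such that the numbers $p_j=s_j^2/(s_j^2+\lambda)\le1$ sum to more than $m$. The elementary symmetric polynomial $e_m$ satisfies
\[
m!\,e_m(p_1,p_2,\dots)\ge\prod_{i=0}^{m-1}\Big(\sum_jp_j-i\Big)\ge m! ,
\]
so $e_m(s_1^2,s_2^2,\dots)\ge\lambda^m$. Let $\Phi(x)=\int w(x,t)K(\cdot,t)\,d\nu(t)$, so that $L_\nu g(x)=\langle g,\Phi(x)\rangle_K$. The Cauchy--Binet formula gives
\[
m!\,e_m(s_1^2,s_2^2,\dots)=\int\det\big(\langle\Phi(x_i),\Phi(x_j)\rangle_K\big)_{i,j\le m}\,d\sigma^m .
\]
Hence there are distinct points $x_1,\dots,x_m$ and orthonormal $g_1,\dots,g_m\in\mathcal H_K$ with $\det(L_\nu g_j(x_i))^2\ge m!\,\lambda^m$. A second application gives
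\[
m!\det(L_\nu g_j(x_i))=\int\det(w(x_i,t_s))\det(g_j(t_s))\,d\nu^m(t_1,\dots,t_m).
\]
So for some $t_1,\dots,t_m$, the measure $\nu'=\sum_s\delta_{t_s}$ satisfies $\det(L_{\nu'}g_j(x_i))^2\ge(m!)^3\lambda^m$.

Replace $\nu'$ by $\nu'+a\sum_i\delta_{x_i}$. The determinant becomes a polynomial $P(a)$ of degree at most $m$. The extremal property of Chebyshev polynomials gives $|P(0)|\le6^m\max_{1\le a\le2}|P(a)|$. Take a maximizing $a$ and normalize the measure to a probability $\mu$. It has at most $2m$ atoms, each of mass at least $1/(3m)$. The singular values $\bar s_j$ of $L_\mu:\mathcal H_K\to L^2_\mu$ then satisfy
\[
\prod_{j\le m}\bar s_j^2\ge(3m)^{-3m}36^{-m}(m!)^3\lambda^m\ge(e\lambda')^m,\qquad\lambda'=\frac\lambda{972e^4}.
\]
Thus $\sum_{j\le m}\log(\bar s_j^2/\lambda')\ge m$. Each term is at most $C\log l$, because $\omega^2\kappa^2/\lambda\le l^2$. So the number $k$ of indices $j\le m$ with $\bar s_j^2\ge\lambda'$ is at least $cm/\log l$.

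\emph{Step 2: the risk at this marginal.} Let $\psi_1,\dots,\psi_k$ be the corresponding orthonormal singular functions in $L^2_\mu$. Put
\[
\alpha^2=\min\{M^2/l,\ \lambda'R^2/k\},\qquad f_\theta=\alpha\sum_{j\le k}\theta_j\psi_j .
\]
Then $f_\theta=L_\mu g_\theta$ with $\|g_\theta\|_K\le R$. At every atom $x$, we have $\sum_j\psi_j(x)^2\le1/\mu(\{x\})\le3m$. By Hoeffding's inequality, the probability that $|f_\theta|>3M/4$ at some atom is at most $4m\,e^{-3l/(8m)}\le2l^{-2}$.

Outside this event, the model of Lemma \ref{l2} with $\nu_\theta=\mu$ lies in $\mathcal P_R$. On the event, an estimator bounded by $M$ has loss at most $3M^2$. The lemma with $\mathsf G=\alpha^2I$ therefore gives
\[
\mathcal R_\infty\ge k\alpha^2/164-6M^2/l^2 .
\]
Since $k\alpha^2\ge cM^2m/(l\log l)$, the claim follows. $\blacksquare$

\subsection{Proofs of the main results}

\noindent{\bf Proof of Theorem \ref{th1}:} (i) By Assumption \ref{as1} we may round all unlabeled points. Let $P$ be the joint law of the seed and $n$ independent rounded anchors, and let $dQ/dP\propto e^{-r/\tau}$. Draw the seed from its $Q$-marginal, and apply Proposition \ref{p3} to the conditional law of the anchors. By the chain rule and $b\ge1$, this rule has $\E\KL(\Pi\|p)\le b\KL(Q\|P)+1$. Proposition \ref{p1} bounds the risk by
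\[
\E_Qr+\tau\KL(Q\|P)+8M^2/l=-\tau\log\E_Pe^{-r/\tau}+8M^2/l .
\]
The second statement follows from $\E_Pe^{-r/\tau}\ge e^{-k-\varepsilon/\tau}$.

(ii) The domain has $ms$ ordinary points $(i,j)$ and $m2^s$ messengers $(i,u)$, where $i\le m$, $j\le s$ and $u\in\{\pm1\}^s$. Put $N=Jn$. For a sign matrix $v\in\{\pm1\}^{m\times s}$ with rows $v_i$, give mass $1/(2N)$ to each messenger $(i,v_i)$, and spread the remaining mass evenly over the ordinary points. Labels are $\pm M$. Their mean is $0$ at messengers and $\alpha v_{ij}$ at $(i,j)$, where $\alpha^2=\frac{M^2}{100}\min\{1,ms/l\}$.

The scheme reads off $v$ and returns the exact target if its anchors contain exactly one messenger for each $i$. Otherwise it returns $0$. It succeeds with probability at least
\[
\frac{n!}{(n-m)!}(2N)^{-m}\Big(1-\frac m{2N}\Big)^{n-m}\ge\Big(\frac n{2eN}\Big)^me^{-m}=e^{-k}.
\]

Now flip one sign $v_{ij}$. Changing messenger $i$ changes the law of the data by at most $\frac12$ in total variation. Changing the label mean at $(i,j)$ has relative entropy at most $\frac{2l}{ms}\cdot\frac{4\alpha^2}{M^2-\alpha^2}\le\frac8{99}$, and so total variation at most $\frac14$ by Pinsker's inequality. As in Assouad's lemma \cite{tsybakov}, for uniformly random $v$ every estimator gets each sign wrong with probability at least $\frac18$. The ordinary points have total mass at least $\frac12$, so the risk is at least $\alpha^2/16$. Finally $b\le Cs$ and $k\le Cm\log J$, whence $ms\ge c\,bk/\log J$. $\blacksquare$

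\medskip\noindent{\bf Proof of Corollary \ref{cor1}:} Apply Theorem \ref{th1}(i) to a nearly optimal rule $F$, truncated to $[-M,M]$. This scheme ignores $\bz$, so only $l$ labels are used. The first inequality follows because $e^{-r/(8b\tau)}\ge e^{-r/\tau}$ for $\tau=M^2/l$.

The second is the sequential prediction argument of \cite{yang}. Let $\tilde f_i$ be nearly minimax with $i$ labeled and $n$ unlabeled points, with values in $[-M/2,M/2]$. Given $n+l$ inputs, invent labels for the first $l$ in order. Label $i+1$ is $\pm M$ with mean $\tilde f_i(x_{i+1})$, computed from the earlier invented labels and the last $n$ inputs. Output $\tilde f_l$.

Let $P$ be the law of the inputs with invented labels, and $Q$ their law with true labels. Bounding each conditional relative entropy by the $\chi^2$ divergence gives
\[
\KL(Q\|P)\le\frac4{3M^2}\sum_{i<l}\E_Q\|\tilde f_i-f_\rho\|_\mu^2 .
\]
The Gibbs variational formula now yields
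\[
\mathcal U(n+l,M^2/l)\le\mathcal R(l,n)+\frac4{3l}\sum_{i<l}\mathcal R(i,n).
\]
Since $\mathcal R(i,n)$ is nonincreasing in $i$, the claim follows. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th2}:} Use the rule of Proposition \ref{p4} for $V=(Z-\E_\mu Z)/(3n\sqrt\tau)$, and write $S=\sum_jV(t_j)$. Here $\|V\|\le\frac13$ and $n\Sigma_V=\Sigma/(9n\tau)$. Put $D=(\E\KL(\Pi\|p)-1)_+$. The proof of Proposition \ref{p4} bounds $D$ by half the sum of the nonnegative terms $\E G$, so it gives
\[
\tfrac12\E\|S\|^2+\tfrac29D\le5\log\det(I+n\Sigma_V).
\]
By Proposition \ref{p1} and $M^2/l\le\tau$, the risk is at most $r_0+9\tau\E\|S\|^2+8\tau D+8M^2/l$. The two middle terms sum to at most $180\tau\log\det(I+n\Sigma_V)$. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th3}:} (i) In Proposition \ref{p2}, use
\[
\|L_\bt g-f_\rho\|_\mu^2\le2\|L_\mu g-f_\rho\|_\mu^2+2\|L_\bt g-L_\mu g\|_\mu^2 .
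\]
Then apply Theorem \ref{th2} with $Z(t)=\sqrt2\,g(t)w(\cdot,t)$ and $B^2=8\omega^2\|g\|_\infty^2$.

(ii) Here $M^2/l\le\tau\le2M^2/l$ and $\gamma_j/(n\tau)\le A^2$. So $\tau\log(1+\gamma_j/(n\tau))$ is at most $\min\{\gamma_j/n,\ 2M^2l^{-1}\log(1+A^2)\}$.

(iii) Let $N=4n$. Draw $a_j,a_j',a_j''$ for $j\le N$ independently from $\mu$, and draw $\theta$ independently as in Lemma \ref{l2}. Put
\[
\nu=\nu_\theta=\frac1N\sum_{j=1}^N\Big(\frac{1+\theta_j}4\delta_{a_j}+\frac{1-\theta_j}4\delta_{a_j'}+\frac12\delta_{a_j''}\Big).
\]
Reveal the $3N$ atoms to the estimator, together with the index of the atom behind each observation. This can only help it. One input has diagonal Fisher information with entries $1/(2N(1-\theta_j^2))\le1/N$, and there are at most $N$ inputs. So Lemma \ref{l2} applies conditionally on the atoms, with $f_\theta=L_\nu g$ and
\[
u_j=\frac{g(a_j)w(\cdot,a_j)-g(a_j')w(\cdot,a_j')}{4N},\qquad\|u_j\|_\infty^2\le\frac{A^2M^2}{4N^2}\le\frac{M^2}l .
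\]

We have $\mathsf G\succeq\frac12\sum_iv_iv_i^\top$, where $v_i=N^{-1/2}(u_j(a_i''))_{j\le N}$ satisfies $\|v_i\|^2\le M^2/l$. Given the $u_j$, the mean of $\sum_iv_iv_i^\top$ is their Gram matrix in $L^2_\mu$. That matrix has the same nonzero eigenvalues as $\sum_ju_j\otimes u_j$, whose mean is $\Sigma_{\mu,g}/(32n)$. Two applications of Lemma \ref{l3} give
\[
\E\tr\varphi(\mathsf G)\ge\tfrac18\tr\varphi\big(\Sigma_{\mu,g}/(32n)\big)\ge c\,\Gamma(\mu,g).
\]

It remains to remove the complement of $\mathcal G$. Let $x$ be an atom of the $i$th summand of $\nu$, and condition on that summand. It contributes at most $2AM/N\le M/8$ to $|L_\nu g(x)-L_\mu g(x)|$. The other contributions are independent and centered, with ranges of length at most $2AM/N$. Also $|L_\mu g(x)|\le M/2$ almost surely. Hoeffding's inequality and a union bound give
\[
\mathbb P(\mathcal G^c)\le6Ne^{-N/(128A^2)} .
\]
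We may assume $|\tilde f|\le M$, so the loss never exceeds $A^2M^2\le nM^2$. For $C_0$ large, $\mathcal G^c$ contributes at most $M^2/n$. On $\mathcal G$ the truncation in Lemma \ref{l2} is inactive, and the claim follows. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th4}:} Since $n\ge l\ge3$, we have $n\ge C_0A^2\log n$. A learner that knows $\mu$ can simulate unlabeled data, so $\mathcal R(2l,2n)\ge\mathcal R_\infty$. For each pair $(\mu,g)$ in the definition of $\Theta$, apply Theorem \ref{th3}(iii) to $g/2$. On $\mathcal G$ the resulting distribution lies in $\mathcal P_R$, and $\Gamma(\mu,g/2)\ge\Gamma(\mu,g)/4$. Together these facts give the lower bound.

For the upper bound, let $m$ be the largest positive integer with $m<\mathcal N(\lambda_m)$, or $m=0$ if there is none. It is finite by Proposition \ref{p5}. Take $\lambda=\lambda_{m+1}$, so that $\mathcal N(\lambda)\le m+1$. For $f_\rho=L_\mu g$ with $\|g\|_K\le R$, the first three terms of (\ref{fred}) sum to at most $M^2(9m+17)/l$. Proposition \ref{p5} bounds this by $C\Theta\log l$. Theorem \ref{th3}(ii) gives the same bound for the last term. $\blacksquare$

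\section{Examples}\label{section5}

\emph{A polynomial gain over LFK.} Let $\X=[0,1]$, $M=1$, $K\equiv1$, and
\[
w(x,t)=\sum_{j\ge1}j^{-a}\cos2\pi j(x-t),\qquad a>1 .
\]
Take $R^2=l^\eta$ with $0<\eta<1$, and let $l\le n\le l^{1+\eta}$. Constants here may depend on $a$ and $\eta$, and $l$ is large.

The inner functions are constants, so $\mathcal N(\lambda)\le1$. For any $\mu$ and $m$, the integral operator of $w$ on $L^2_\mu$ is a sum of two positive operators, one of rank at most $2m$ and one of trace $O(m^{1-a})$. Its eigenvalues are therefore $O(j^{-a})$, and $\gamma_j=O(R^2j^{-2a})$. For uniform $\mu$ and $g\equiv R$, we have $L_\mu g=0$ and $\gamma_{2j-1}=\gamma_{2j}=R^2j^{-2a}/4$. Theorem \ref{th3}(i) with $\lambda=1/(lR^2)$ and Theorem \ref{th3}(iii) give
\[
\mathcal R(2l,2n)\asymp\frac1l\Big(\frac{lR^2}n\Big)^{1/(2a)},
\]
and resampled LFK attains this rate with no logarithmic loss.

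In contrast, LFK with $n$ independent anchors has worst-case risk at least of order $R^2/n$, however $\lambda$ is chosen. To see this, let $\mu$ have density $1+n^{-1/2}\cos2\pi x$ and let $g\equiv R$. Then $f_\rho=\frac R{2\sqrt n}\cos2\pi x$. By the central limit theorem in $L^2[0,1]$, the function $\sqrt nL_\bt1$ converges in law to a Gaussian element whose support consists of all mean-zero functions. With probability bounded below, it lies within any fixed small distance of $\sin2\pi x$. On that event every truncated multiple of $L_\bt1$ is zero or has the wrong sign on a set of measure bounded below where $|f_\rho|\ge R/(4\sqrt n)$. The output of LFK is such a multiple.

For $n=l$, resampling thus improves the rate from at best $l^{-1+\eta}$ to $l^{-1+\eta/(2a)}$. The first exponent can be arbitrarily close to $0$ while the second is arbitrarily close to $-1$.

\medskip\emph{Normalized Fredholm kernels.} Suppose $w\ge w_0>0$. The normalized kernel of \cite{que2} uses $\bar L_\nu g=L_\nu g/L_\nu1$, which is nonlinear in $\nu$. Pointwise,
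\[
|\bar L_\bt g-\bar L_\mu g|\le\frac1{w_0}\Big|\frac1n\sum_{j=1}^nw(\cdot,t_j)\big(g(t_j)-\bar L_\mu g\big)\Big| .
\]
Proposition \ref{p2} holds with $\bar L$ in place of $L$, including in the definition of $\mathcal N$, by the same proof. So Theorem \ref{th2} applies with the centered vector $Z(t)=\sqrt2\,w(\cdot,t)(g(t)-\bar L_\mu g)/w_0$, and this hypothesis error also improves from a trace to a log-determinant.

\section{Conclusion}\label{section6}

The typical hypothesis error of a data-dependent kernel need not be a statistical barrier. With twice the unlabeled data, any bounded finite-precision scheme can compete with its rare good samples, at a label cost that is optimal in the worst case. For Fredholm regression this determines the minimax risk for every pair of continuous kernels, within the range and accuracy of Theorem \ref{th4}. We have not settled whether that theorem extends to larger radii, whether its logarithm can be removed, or when its guarantee can be reached in polynomial time.

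\end{document}
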